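\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}

\title{\sf Optimal Posterior Contraction and Loading Recovery in Sparse Multidimensional Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse item response models explain many binary items by a few nonzero factor loadings. For the probit model with $n$ subjects, $J>n$ items and $s$ nonzero loadings, Li, Gibbons and Ro\v{c}kov\'a give the Hellinger contraction rate $\sqrt{s\log^2J/n}$ under a spike-and-slab LASSO Indian buffet prior. We show that the same posterior contracts strictly faster, under weaker assumptions. When $s\le J^{1-a}$ for some $a>0$, the rate is $\sqrt{s\log J/n}$, and we prove that it is minimax. We then pass from the response distribution to the loadings. For a broad class of Gaussian factor models, we show that observing only signs reduces the Hellinger distance by at most a constant factor, once the unidentified item scales are removed. The constant depends neither on the number of items nor on the strength of the leading factors. Under an Anderson--Rubin type condition, it follows that posterior draws determine the exact number of factors, and the loading matrix up to a nearly orthogonal transformation, at the same rate.
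\end{abstract}

\noindent{\it Keywords:} Probit factor model; Indian buffet process; Spike-and-slab LASSO; Minimax rate; Identifiability; Brascamp--Lieb inequality

\section{Introduction}

Multidimensional item response theory (MIRT) relates answers on a test or questionnaire to latent traits. In an exploratory analysis, both the number of traits and the items that measure them must be learned from the data. The probit MIRT model for subjects $i=1,\dots,n$ and items $j=1,\dots,J$ is
\begin{equation}\label{eq:model}
Y_{ij}\mid\theta_i\sim\text{Bernoulli}\{\Phi(B_j'\theta_i+d_j)\},\qquad \theta_i\sim N(0,I),
\end{equation}
where $B_j$ is row $j$ of the loading matrix $B$ and $d_j$ is an intercept. Equivalently, $Y_i$ records the signs of a latent vector $X_i\sim N(d,\Sigma_B)$, where $\Sigma_B=I+BB'$.

Li, Gibbons and Ro\v{c}kov\'a \cite{LGR} equip $B$ with the spike-and-slab LASSO Indian buffet process (SSL-IBP) prior of \cite{RG}. Suppose that the true matrix has $k_0$ columns with $S$ nonzero entries each, and put $s=k_0S$. Their Theorem 3.5 states that the posterior contracts in Hellinger distance at rate $\sqrt{s\log^2J/n}$. To our knowledge this is still the best guarantee for the model. It leaves open whether the second logarithm is needed, and what closeness of response distributions says about the loadings.

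More is known for continuous responses. Contraction rates and rank recovery in sparse Gaussian factor models are studied in \cite{Pati,GZ,OK,OLK} and, recently, in \cite{BB}. These arguments use the explicit Gaussian likelihood. For binary responses, joint likelihood methods recover the loadings and the number of pervasive factors \cite{CLZ,CL}, and \cite{CX} develops asymptotic theory for marginal likelihood with many items. The moment estimator of \cite{Shi} is consistent for the probit loading space when $J\lesssim n^\xi$ with $\xi<1/2$. Estimation of a correlation matrix from signs is studied in \cite{DMR}. We know of no comparison between the binary and the latent Gaussian Hellinger distances that is uniform in the dimension and allows strong factors.

This paper makes three contributions. First, we keep the prior of \cite{LGR} and divide its squared rate by $\log\{J/(s\log J)\}$, a factor that always diverges. Second, we prove the missing comparison of Hellinger distances, and use it to recover the loadings and the number of factors with no loss in rate. Third, we give a lower bound that matches these rates when $s\le J^{1-a}$.

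Section~\ref{sec:examples} describes two obstacles that shape the analysis. Section~\ref{sec:main} specifies the prior and states the results. Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Dense Columns and Private Factors}\label{sec:examples}

The usual proof of sparse posterior contraction begins by showing that large supports have exponentially small prior mass \cite{CvdV,Pati}. The IBP does not have this property. With intensity $\alpha$, the number of columns with exactly $m$ active entries is Poisson with mean $\alpha/m$. Even for $\alpha=1/J$, a column that involves half of the items therefore has prior probability of order $1/J$. The proof of Lemma B.1 in \cite{LGR} reaches an exponential bound by treating column counts as binomial, which overlooks their random inclusion probabilities. We do not rely on that lemma. We use the data to exclude large loadings on irrelevant items, and the width of the slab to penalize small ones.

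The second obstacle concerns identification. If $D$ is a positive diagonal matrix, then $X_i$ and $DX_i$ have the same signs. A model with spare columns can imitate this rescaling. When $d=0$ and $D\succeq I$, the matrices
\[
B\qquad\text{and}\qquad\big(DB,\ (D^2-I)^{1/2}\big)
\]
give the same response distribution. The second one gives each item a private factor. Any inequality that leads from responses to parameters must therefore be stated modulo item scales.

\section{Nonparametric Bayesian MIRT at the Optimal Rate}\label{sec:main}

Let $\mathrm{Lap}(\lambda)$ have density $(\lambda/2)e^{-\lambda|x|}$. In stick-breaking form \cite{Teh}, the SSL-IBP prior on $B\in\R^{J\times\infty}$ is
\begin{gather*}
v_l\overset{\text{iid}}{\sim}\text{Beta}(\alpha,1),\qquad c_k=\prod_{l\le k}v_l,\qquad \gamma_{jk}\mid c\sim\text{Bernoulli}(c_k),\\
B_{jk}\mid\gamma_{jk}\sim(1-\gamma_{jk})\mathrm{Lap}(\lambda_{0k})+\gamma_{jk}\mathrm{Lap}(\lambda_1).
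\end{gather*}
We write $|\Gamma|=\sum_{j,k}\gamma_{jk}$. As in the asymptotic analysis of \cite{LGR}, the unknown parameter is $B$ and the intercepts are held fixed.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and $H(B,B_0)$ is the distance between the laws of $Y_i$ under $B$ and $B_0$. We put $\Sigma_0=\Sigma_{B_0}$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the entrywise $\ell_1$ norm $\|\cdot\|_1$. The letter $D$ always denotes a positive diagonal matrix, and $L\ge1$ is a fixed constant.

\subsection{Quantitative Probit Identifiability}

A probit factor model determines exactly its thresholds and tetrachoric correlations \cite{Fang}. Our first result makes this statement quantitative for the following class.

\begin{definition}\label{def:reg}
The pair $(B_0,d)$ is \textbf{$L$-regular} if $\|B_{0j}\|\le L$ and $|d_j|\le L$ for all $j$, and if, after permuting rows and columns, $B_0$ is block diagonal with each block satisfying at least one of the following:
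\begin{enumerate}
\item[(i)] at most $L$ singular values of the block exceed $L$;
\item[(ii)] all rows of the block have norm at most $b_L$.
\end{enumerate}
Here $b_L>0$ is a constant, depending only on $L$, that is fixed in Appendix~\ref{app:local}.
\end{definition}

With a single block, (i) covers any bounded number of factors of arbitrary strengths. It also covers any number of factors with bounded spectral norm, and bifactor models with a strong general factor and many small testlets. Several blocks allow a growing number of strong factors in separate clusters. Condition (ii) allows any number of strong, overlapping factors.

\begin{theorem}\label{thm:inverse}
Let $P_{\mu,\Sigma}$ be the law of the signs of a $N(\mu,\Sigma)$ vector. There is $c_L>0$ such that, for every $J$, every $L$-regular $(B_0,d)$, every $\mu\in\R^J$ and every $\Sigma\succ0$,
\[
c_L\,h\le H(P_{\mu,\Sigma},P_{d,\Sigma_0})\le h,\qquad\text{where }\ h=\inf_DH\{N(D\mu,D\Sigma D),N(d,\Sigma_0)\}.
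\]
\end{theorem}

The upper bound is the data processing inequality. In the lower bound, the competitor $(\mu,\Sigma)$ need not be sparse, bounded, or of factor form. The proof is in Appendix~\ref{app:inverse}, where we also show that some structural condition is necessary.

\begin{proposition}\label{prop:counter}
The lower bound in Theorem~\ref{thm:inverse} does not hold with a uniform constant over all pairs with $d=0$ and $\max_j\|B_{0j}\|\le2$.
\end{proposition}

\subsection{Posterior Asymptotics}

Let $J$, $s\ge1$, $d$ and $B_0$ depend on $n$. We assume:
\begin{enumerate}
\item[(A)] $n\le J$ and $s\log J=o(n)$;
\item[(B)] $B_0$ has at most $s$ nonzero entries, $\|B_0\|_1\le Ls\log J$, and $\max_j|d_j|\le L$.
\end{enumerate}
The hyperparameters satisfy
\begin{equation}\label{eq:hyper}
\alpha=1/J,\qquad \lambda_1>0\text{ fixed},\qquad \lambda_{0k}\ge nJ^2k^3/s\quad(k\ge1).
\end{equation}
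In \cite{LGR} it is assumed that $s\log^2J=o(n)$ and $\|B_0\|<\sqrt S$, and the latter gives $\|B_0\|_1\le s$. Their calibration $\lambda_{0k}\ge2nJ^2k^3/S$, in the form used for all columns in their Lemma B.1, satisfies \eqref{eq:hyper}. So does $\lambda_{0k}=nJ^2k^3$, which requires no knowledge of $B_0$. Define
\[
\ell_n=\log\frac{J}{s\log J},\qquad m_n=\frac{s\log J}{\ell_n},\qquad \epsilon_n^2=\frac{m_n\log J}{n}=\frac1{\ell_n}\cdot\frac{s\log^2J}{n}.
\]
Under (A), $\ell_n\to\infty$ and $m_n\ge s$.

\begin{theorem}\label{thm:rate}
Assume (A), (B) and \eqref{eq:hyper}. There is $M_0=M_0(L,\lambda_1)$ such that, for every sequence $M_n\ge M_0$ with $M_nm_n\to\infty$,
\[
\E_{B_0}\Pi\big\{|\Gamma|>M_nm_n\ \text{ or }\ H^2(B,B_0)>M_n\epsilon_n^2\ \big|\ Y\big\}\longrightarrow0,
\]
uniformly in $B_0$. If $s\le J^{1-a}$ for a fixed $a>0$, then $m_n\asymp s$ and $\epsilon_n\asymp\sqrt{s\log J/n}$.
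\end{theorem}

One may take $M_n$ constant if $s\to\infty$, and arbitrarily slowly divergent otherwise. The choice $M_n=\ell_n$ gives the rate in \cite{LGR}, so that rate is improved throughout its range. The condition $s\le J^{1-a}$ is automatic when $J\ge n^{1/(1-a)}$. In that regime the theorem bounds the number of active \emph{entries} by a multiple of $s$, while Theorem 3.4 of \cite{LGR} gives such a bound for the number of columns. The proof is in Appendix~\ref{app:rate}.

We measure the error in the latent covariance by the scale-free relative loss
\[
\rho(B,B_0)=\inf_D\big\|\Sigma_0^{-1/2}D\Sigma_BD\Sigma_0^{-1/2}-I\big\|_F.
\]
To recover the loadings, regard $B_0$ as the $J\times k_0$ matrix of its nonzero columns. We use a quantitative relative of the row deletion condition of Anderson and Rubin \cite{AR}:
\begin{enumerate}
\item[(C)] for a fixed $\gamma>0$, the rows of $B_0$ can be partitioned into three submatrices with $B_{(g)}'B_{(g)}\succeq\gamma(I+B_0'B_0)$ for $g=1,2,3$.
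\end{enumerate}
In view of Section~\ref{sec:examples}, we first remove redundant columns from a posterior draw. Given a tolerance $t>0$, let $\hat k(B)$ be the least $k$ such that $\rho(B,A)<t$ for some $A\in\R^{J\times k}$. Let $\hat B$ minimize $\rho(B,\cdot)$ over $\R^{J\times\hat k(B)}$ to within $1/n$.

\begin{theorem}\label{thm:load}
In the setting of Theorem~\ref{thm:rate}, let $(B_0,d)$ be $L$-regular and let $r_n=\sqrt{M_n}\,\epsilon_n\to0$. For a constant $C$, the following events have expected posterior probability tending to one.
\begin{enumerate}
\item[A.] $\rho(B,B_0)\le Cr_n$.
\item[B.] If (C) holds and $t$ is a sufficiently small constant depending on $L$ and $\gamma$, then $\hat k(B)=k_0$ and
\begin{equation}\label{eq:loss}
\inf_{O\in\R^{k_0\times k_0}}\big\{\|\hat B-B_0O\|_F+\|OO'-I\|_F\big\}\le Cr_n.
\end{equation}
\end{enumerate}
\end{theorem}

The norm in \eqref{eq:loss} is summed over all $J$ items without normalization, and $C$ does not depend on $\|B_0\|$. Replacing $O$ by its polar factor gives $\|\hat B-B_0O\|_F\le C(1+\|B_0\|)r_n$ with $O$ exactly orthogonal. The proof is in Appendix~\ref{app:load}.

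\subsection{Minimax Optimality}

Let $\mathcal B(k_0,S)$ be the set of $J\times k_0$ matrices with $S$-sparse columns and $\|B\|\le1$ that satisfy (C) with $\gamma=1/8$. When $\max_j|d_j|\le L$, its members are $L$-regular and satisfy (B) with $s=k_0S$.

\begin{theorem}\label{thm:lower}
Let $S\ge4$, let $s=k_0S$ satisfy (A), and let $\max_j|d_j|\le L$. There is $c=c(L)>0$ such that, for large $n$,
\[
\inf_{\tilde B}\ \sup_{B_0\in\mathcal B(k_0,S)}P_{B_0}\bigg\{H(\tilde B,B_0)\ge c\sqrt{\frac{s\log(J/s)}{n}}\bigg\}\ge\frac12,
\]
where the infimum is over all estimators. The same holds with $H$ replaced by $\rho$ or by the loss in \eqref{eq:loss}.
\end{theorem}

For $s\le J^{1-a}$, the rates in Theorems~\ref{thm:rate} and~\ref{thm:load} are thus optimal jointly in $n$, $J$, $k_0$ and $S$. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}\label{sec:disc}

The SSL-IBP posterior adapts to unknown sparsity and an unknown number of factors at the minimax rate, although its prior on the support size has a heavy tail. For regular loading matrices, this rate carries over to the latent covariance and the loadings. Theorem~\ref{thm:inverse} involves neither the prior nor sparsity, so it converts any Hellinger guarantee for such a probit model into a guarantee for its parameters.

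Several questions remain. When $s=J^{1-o(1)}$, our upper bound improves on \cite{LGR} but does not match the lower bound. We do not know whether the factor $\|B_0\|$ can be removed when $O$ must be exactly orthogonal. Our posterior results treat the intercepts as known. They also concern the full posterior, and make no claim about the output of an EM algorithm or the cost of computing $\hat B$.

\appendix

\section{Proof of Theorem~\ref{thm:inverse}}\label{app:inverse}

We first bound the Fisher information of the signs from below. This gives the theorem for nearby competitors. An induction over subsets of items then reaches all competitors. Constants $c,C$ depend only on $L$ unless stated otherwise.

\subsection{Gaussian Preliminaries}

Write $N_0=N(d,\Sigma_0)$, and let $DQ$ be the image of a law $Q$ under $x\mapsto Dx$. For $Q=N(\mu,\Sigma)$ put
\[
m=\Sigma_0^{-1/2}(\mu-d),\qquad \Delta=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I,\qquad \delta(Q)^2=\|m\|^2+\tfrac12\|\Delta\|_F^2.
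\]
With universal constants,
\begin{equation}\label{eq:gauss}
H(Q,N_0)\asymp\min\{1,\delta(Q)\}.
\end{equation}
This is standard (compare \cite{Dev}). In an eigenbasis of $\Delta$, the Hellinger affinity is the product of the terms $\{2\sqrt{1+\Delta_i}/(2+\Delta_i)\}^{1/2}\exp\{-m_i^2/(8+4\Delta_i)\}$. With $x_i=m_i^2+\Delta_i^2$, the negative logarithm of such a term is at least $c\min(1,x_i)$, and is at most $Cx_i$ when $x_i\le1/4$.

\begin{lemma}\label{lem:scale}
If $\|B_{0j}\|\le L$ and $|d_j|\le L$ for all $j$, then $H(DN_0,N_0)\asymp\min\{1,\|D-I\|_F\}$.
\end{lemma}

\begin{proof}
Let $\tilde D=\Sigma_0^{-1/2}D\Sigma_0^{1/2}$, so that $\Delta=\tilde D\tilde D'-I$. Since $\Sigma_0\succeq I$, we have $\|m\|\le L\|D-I\|_F$ and
\[
\|\tilde D-I\|_F\le\|(D-I)\Sigma_0^{1/2}\|_F\le\sqrt{1+L^2}\,\|D-I\|_F.
\]
This gives the upper bound. The eigenvalues of $\tilde D$ are the $D_{jj}$, so Weyl's majorization of eigenvalues by singular values gives $\sum_j\log^2D_{jj}\le\sum_j\log^2\sigma_j(\tilde D)$. When $\|\Delta\|_F\le1/2$, the right side is at most $C\|\Delta\|_F^2$. This gives the lower bound.
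\end{proof}

\subsection{The Information Bound}\label{app:local}

Let $X\sim N_0$, let $x=X-d$, and let $Y_j=1\{X_j>0\}$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. A Gaussian score has the form
\[
g=a'x+\tfrac12\{x'Mx-\tr(M\Sigma_0)\},\qquad M=M'.
\]
For a diagonal matrix $E$, let $g_E$ be the score of $(I+tE)N_0$ at $t=0$. It has $a=\Sigma_0^{-1}Ed$ and $M=\Sigma_0^{-1}E+E\Sigma_0^{-1}$. Rescaling preserves signs, so $\E(g_E\mid Y)=0$. With $\tilde E=\Sigma_0^{-1/2}E\Sigma_0^{1/2}$, the quadratic part of $g_E$ has variance
\begin{equation}\label{eq:gE}
\tfrac12\|\tilde E+\tilde E'\|_F^2=\|\tilde E\|_F^2+\|E\|_F^2.
\end{equation}
Its linear part has variance at most $L^2\|E\|_F^2$.

\begin{proposition}\label{prop:info}
If $(B_0,d)$ is $L$-regular, then every score satisfies $\|\E(g\mid Y)\|_2\ge c\inf_E\|g-g_E\|_2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a dual inequality.} Let $z$ be the vector of all factors. Its log-density given $Y$ has Hessian $-(I+B_0'WB_0)$. Here $W$ is diagonal, with entries
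\[
w_j=w\{(2Y_j-1)(d_j+B_{0j}'z)\},\qquad w=-(\log\Phi)''.
\]
Mills' ratio gives $c\phi\le w\le1$. The Brascamp--Lieb inequality \cite{BL} states that $\Var T\le\E\{\nabla T'(\nabla^2V)^{-1}\nabla T\}$ under a density $e^{-V}$ with $\nabla^2V\succ0$. Hence, for square integrable $T(z,Y)$ that is $C^1$ in $z$,
\begin{equation}\label{eq:BL}
\E\Var(T\mid Y)\le\E\{\nabla T'(I+B_0'WB_0)^{-1}\nabla T\}.
\end{equation}
Moreover, if $\|g\|_2=1$, then
\begin{equation}\label{eq:dual}
\|\E(g\mid Y)\|_2\,\|T\|_2\ \ge\ \E\{g\,\E(T\mid Y)\}\ \ge\ \E(gT)-\{\E\Var(T\mid Y)\}^{1/2}.
\end{equation}
We shall construct $T$ with $\E(gT)\ge c$ and $\|T\|_2\le C$ for which \eqref{eq:BL} is small. Steps 2--5 treat a single block.

\medskip\noindent\textbf{Step 2: the statistic.} Rotate the factors and split them so that $B_0=(G,F)$ with $G'F=0$. The split is specified in Steps 3 and 5. Write $z=(\theta,\omega)$ and
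\[
X=\eta+\zeta,\qquad \eta=d+G\theta,\qquad \zeta=F\omega+\varepsilon\sim N(0,\Psi),\qquad\Psi=I+FF',
\]
where $\varepsilon\sim N(0,I)$. Then $\Psi G=G$ and $\Sigma_0^{-1}\Psi=(I+GG')^{-1}$. For the score $g_E$, the diagonal of $\Psi M\Psi$ is obtained by applying $2\,\Psi\circ(I+GG')^{-1}$ to the diagonal of $E$. This Schur product is positive definite. After subtracting some $g_E$ from $g$, we may therefore assume that
\[
N:=\Psi M\Psi\quad\text{has zero diagonal}.
\]
It suffices to prove $\|\E(g\mid Y)\|_2\ge c$ for such $g$ with $\|g\|_2=1$.

Put $g_0=\E(g\mid\theta)$ and $v=\Psi(a+MG\theta)$. Given $\theta$, the variable $g-g_0$ is the score of $N(\eta+tv,\Psi+tN)$ at $t=0$. Thus
\begin{equation}\label{eq:norm}
1=\E g_0^2+\E(v'\Psi^{-1}v)+\tfrac12\|\Psi^{-1/2}N\Psi^{-1/2}\|_F^2,\qquad \E g_0^2=\|G'a\|^2+\tfrac12\|G'MG\|_F^2.
\end{equation}
Define $p_j=\Phi(\eta_j/\sqrt{\Psi_{jj}})$, $U_j=Y_j-p_j$, and $\kappa_{jl}=\Cov(Y_j,Y_l\mid\theta)$ for $j\ne l$. Regard these as functions of $\eta$. Write $\partial_j=\partial/\partial\eta_j$, $\dot p_j=\partial_jp_j$ and $e_j=U_j/\dot p_j$. Set
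\[
T_1=\frac12\sum_{j\ne l}N_{jl}\frac{U_jU_l-\kappa_{jl}}{\dot p_j\dot p_l}+(v-\beta)'e,\qquad \beta_j=\sum_{l\ne j}N_{jl}\frac{\partial_j\kappa_{jl}}{\dot p_j\dot p_l}.
\]
Then $\E(T_1\mid\theta)=0$.

To compute $\E\{(g-g_0)T_1\mid\theta\}$, hold $T_1$ fixed as a function of $Y$ and differentiate its mean under $N(\eta+tv,\Psi+tN)$. The change of mean contributes $v'\beta+v'(v-\beta)=\|v\|^2$. The change of covariance leaves the univariate marginals fixed. By Plackett's identity \cite{Pla}, the derivative of $P(Y_j=Y_l=1\mid\theta)$ in $\Psi_{jl}$ is the conditional density $f_{jl}$ of $(X_j,X_l)$ at the origin. Hence
\begin{equation}\label{eq:pair}
\E\{g(g_0+T_1)\mid\theta\}=g_0^2+\|v\|^2+\frac12\sum_{j\ne l}N_{jl}^2\frac{f_{jl}}{\dot p_j\dot p_l}.
\end{equation}

\medskip\noindent\textbf{Step 3: moments under condition (i).} We prove by induction on $r$ that the proposition holds whenever $\sigma_{r+1}(B_0)\le\Lambda$, with a constant depending on $(L,r,\Lambda)$. It is enough to find $\sigma_*=\sigma_*(L,r,\Lambda)$ such that it holds when also $\sigma_r(B_0)\ge\sigma_*$. Otherwise the case $(r-1,\sigma_*)$ applies. For $r=0$ there is no extra requirement. In Steps 3 and 4, constants may depend on $(L,r,\Lambda)$ but not on $\sigma_*$.

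Let $G$ carry the $r$ leading singular directions, so that $I\preceq\Psi\preceq(1+\Lambda^2)I$. Take
\[
T=\chi(\theta)(g_0+T_1),\qquad \chi(\theta)=(1-\|\theta\|^2)_+^2.
\]
By \eqref{eq:norm}, the norms $\|a\|$, $\|G'a\|$, $\|N\|_F$, $\|G'MG\|_F$ and $\|NG\|_F=\|\Psi MG\|_F$ are at most $C$.

For $\|\theta\|\le1$ we have $|\eta_j|\le2L$. The correlations of $\Psi$ are at most $L^2/(1+L^2)$ in absolute value. So $\dot p_j$ and $f_{jl}$ lie in $[c,C]$, and $|\partial_j\dot p_j|\le C$. Integrating Plackett's identity from zero covariance shows that $\kappa_{jl}$ and its derivatives of order at most two are $O(|\Psi_{jl}|)$. The rows of $\Psi$ have norm at most $1+\Lambda^2$, so Cauchy--Schwarz gives
\[
\textstyle\sum_j(\beta_j^2+\|\nabla_\theta\beta_j\|^2)\le C\|N\|_F^2\le C.
\]
Polynomials $q$ of degree at most two in $\theta$ form a finite-dimensional space, so $\E(\chi q^2)\ge c\,\E q^2$. Applying this to $g_0$ and to each $v_j$, we obtain $\E(gT)\ge c$ from \eqref{eq:norm} and \eqref{eq:pair}.

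Next we claim that, conditionally on $\theta$, every vector $u$ and matrix $A$ satisfy
\begin{equation}\label{eq:HW}
\|u'U\|_4\le C\|u\|,\qquad \|U'AU-\E(U'AU\mid\theta)\|_4\le C\|A\|_F.
\end{equation}
Let $f$ be convex and 1-Lipschitz. Given $(\theta,\omega)$, the coordinates of $U$ are independent and bounded. By Talagrand's inequality \cite[Section 5.2]{Ver}, $f(U)$ is sub-Gaussian about its conditional mean $\bar f(\omega)$, with a universal constant. Also $\nabla\bar f=F'\E\{\varepsilon f(U)\mid\theta,\omega\}$, which has norm at most $C$ by Bessel's inequality. By Gaussian concentration, $f(U)$ is therefore sub-Gaussian about its mean given $\theta$ alone, with constant $C$. For a centered vector with this property, the Hanson--Wright inequality of \cite{Ada} bounds the tail of the centered quadratic form by $2\exp\{-c\min(t^2/\|A\|_F^2,\,t/\|A\|)\}$. This proves \eqref{eq:HW}, and hence $\|T\|_2\le C$.

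\medskip\noindent\textbf{Step 4: the gradient under condition (i).} If $r=0$, then $T$ is a function of $Y$ and \eqref{eq:dual} finishes the proof. Otherwise, differentiate $T_1$ in $\theta$ with $Y$ fixed and $\|\theta\|\le1$. Derivatives that fall on the coefficients $N_{jl}/(\dot p_j\dot p_l)$ and $(v_j-\beta_j)/\dot p_j$ give centered forms whose coefficients have bounded norm. These are bounded in $L^4$ by \eqref{eq:HW}. Derivatives that fall on $U$ and $\kappa$ sum to
\[
(-G'Ne-G'\beta)-G'(v-\beta)=-(NG)'e-G'a-G'MG\theta.
\]
This is also bounded in $L^4$, however large $\|G\|$ is. So $\E\|\nabla T\|^4\le C$.

Since $T$ involves $z$ only through $\theta$, only the leading $r\times r$ block of $(I+B_0'WB_0)^{-1}$ enters \eqref{eq:BL}. This block is $K^{-1}$, where $K$ is a Schur complement. Because $W\preceq I$,
\[
y'Ky=\min_u\big\{\|y\|^2+\|u\|^2+\|W^{1/2}(Gy+Fu)\|^2\big\}\ \ge\ \|y\|^2+\frac{y'G'WGy}{1+\Lambda^2}.
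\]
Let $h_j=G_j'(G'G)^{-1}G_j$. Then $\sum_jh_j=r$ and $G_jG_j'\preceq h_jG'G$. By Markov's inequality, $\sum_jh_j1\{|F_j'\omega|>t\}\le1/2$ outside an event of probability $2rL^2/t^2$. When $\|\theta\|\le1$ and $|F_j'\omega|\le t$, we have $w_j\ge c_t>0$. Outside that event, therefore, $G'WG\succeq(c_t/2)G'G$. Cauchy--Schwarz in \eqref{eq:BL} gives
\[
\E\Var(T\mid Y)\le C\bigg[\frac{2rL^2}{t^2}+\Big\{\frac{2(1+\Lambda^2)}{c_t\sigma_*^2}\Big\}^2\bigg]^{1/2}.
\]
Choose $t$ large and then $\sigma_*$ large. Inequality \eqref{eq:dual} completes the induction.

\medskip\noindent\textbf{Step 5: condition (ii).} Take $G=B_0$, $\Psi=I$ and $T=g_0+T_1$. Now $N=M$ and $T_1=v'e+\frac12e'Me$, and \eqref{eq:pair} gives $\E(gT)=1$. Given $\theta$, the $e_j$ are independent and centered, with variances $s_j\le\phi(\eta_j)^{-2}$. Assume $b_L\le1/3$. Then $s_j$, $\eta_j^2$ and $1/\phi(\eta_j)$ are bounded in $L^4$ by a constant that does not depend on $b_L$. Also $\|v_j^2\|_4\le C\,\E v_j^2$, since $v_j$ is Gaussian. H\"older's inequality and \eqref{eq:norm} give $\|T\|_2\le C$.

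Up to a constant, $T=a'\tilde x+\frac12\tilde x'M\tilde x$ with $\tilde x=G\theta+e$. Since $\partial_je_j=-1+\eta_je_j$,
\[
\nabla T=G'y,\qquad y_j=\eta_je_j(v+Me)_j.
\]
Let $u=(I+G'G)^{-1}G'y$, so that $G'y=u+G'Gu$. Completing squares gives
\[
\nabla T'(I+G'WG)^{-1}\nabla T=\sup_{\xi}\big\{2\xi'u-\|\xi\|^2+2(G\xi)'Gu-\xi'G'WG\xi\big\}\le\|u\|^2+\sum_j\frac{(Gu)_j^2}{w_j}.
\]
Let $V$ be the matrix that maps $y$ to the stacked vector $(u,Gu)$. The last bound is at most $C\sum_i\tau_i(Vy)_i^2$, where each $\tau_i$ is either $1$ or some $1/\phi(\eta_j)$. Since $M$ has zero diagonal,
\[
\E\{(Vy)_i^2\mid\theta\}\le\sum_jV_{ij}^2\eta_j^2s_j\Big(v_j^2+2\sum_lM_{jl}^2s_l\Big).
\]
Also $\sum_iV_{ij}^2=G_j'(I+G'G)^{-1}G_j\le b_L^2$. By \eqref{eq:BL} and H\"older's inequality with four factors,
\[
\E\Var(T\mid Y)\le Cb_L^2\big(\E\|v\|^2+\|M\|_F^2\big)\le2Cb_L^2.
\]
Fix $b_L$ so that this is at most $1/4$, and apply \eqref{eq:dual}.

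\medskip\noindent\textbf{Step 6: several blocks.} For a linear score $g$, \eqref{eq:gE} gives
\[
\|g-g_E\|_2\ge\max\{\|E\|_F,\ \|g\|_2-L\|E\|_F\}\ge\|g\|_2/(1+L).
\]
Hence $\Cov\{\E(x_b\mid Y_b)\}\succeq c\Cov(x_b)$ for each block $b$. Write a general score as $\sum_bg_b+\sum_{b<b'}x_b'M_{bb'}x_{b'}$, where $g_b$ is a score of block $b$. The blocks are independent, so these summands are orthogonal, and so are their conditional means given $Y$. Steps 3--5 apply to each $g_b$. By the covariance bound, each cross term retains a fraction at least $c^2$ of its variance. Summing proves the proposition.
\end{proof}

\subsection{Nearby Competitors}

\begin{lemma}\label{lem:near}
There are $h_0,C_1>0$ such that, in the setting of Theorem~\ref{thm:inverse}, $h\le h_0$ implies $h\le C_1H(P_{\mu,\Sigma},P_{d,\Sigma_0})$.
\end{lemma}

\begin{proof}
Let $Q=N(\mu,\Sigma)$. The map $D\mapsto\delta(DQ)$ is coercive, and its continuous extension is at least $1/\sqrt2$ at singular $D$. For small $h_0$ it therefore has a minimizer. Rescale $Q$ so that the minimizer is $I$. Then $\delta=\delta(Q)\asymp h$.

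Let $Z=\Sigma_0^{-1/2}x$ and $g=m'Z+\frac12(Z'\Delta Z-\tr\Delta)$, so that $\|g\|_2=\delta$. Along $D=I+tE$, the derivative of $(m,\Delta)$ is
\[
(\Sigma_0^{-1/2}Ed,\ \tilde E+\tilde E')+(\tilde Em,\ \tilde E\Delta+\Delta\tilde E').
\]
The first pair gives the coefficients of $g_E$. Stationarity and \eqref{eq:gE} yield
\[
|\E(gg_E)|\le2\delta^2\|\tilde E\|_F\le2\delta^2\|g_E\|_2.
\]
Thus $\inf_E\|g-g_E\|_2\ge\delta-2\delta^2$. By Proposition~\ref{prop:info}, $\bar g=\E(g\mid Y)$ has $\|\bar g\|_2\ge c\delta$. Gaussian hypercontractivity gives $\|\bar g\|_4\le\|g\|_4\le3\delta$. Hence $\E|\bar g|\ge\|\bar g\|_2^3/\|\bar g\|_4^2\ge c\delta$.

For $q=dQ/dN_0$, direct integration gives
\[
\E q^2=\prod_i(1-\Delta_i^2)^{-1/2}e^{m_i^2/(1-\Delta_i)}=1+\delta^2+O(\delta^3),\qquad \E(qg)=\delta^2+\tfrac12m'\Delta m.
\]
So $\|q-1-g\|_2\le C\delta^{3/2}$, and
\[
2H(P_{\mu,\Sigma},P_{d,\Sigma_0})\ge\E\big|\E(q-1\mid Y)\big|\ge c\delta-C\delta^{3/2}.
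\]
This proves the lemma for small $h_0$.
\end{proof}

\subsection{Induction over Items}

For a set $A$ of items, let $h(A)$ be the quantity $h$ computed from the marginals on $A$.

\begin{lemma}\label{lem:glue}
Let $|A|\ge3$ and let $j\ne l$ belong to $A$. Put $A_1=A\setminus\{j\}$, $A_2=A\setminus\{l\}$ and $A_3=\{j,l\}$. Then $h(A)\le C_2\max_ah(A_a)$.
\end{lemma}

\begin{proof}
Take $t>\max_ah(A_a)$. Since $h(A)\le\sqrt2$, we may assume that $t$ is small. Choose $D_a$ with $H(D_aQ,N_0)\le t$ on $A_a$. On $A_a\cap A_b$, the triangle inequality and scale invariance give $H(D_bD_a^{-1}N_0,N_0)\le2t$. By Lemma~\ref{lem:scale}, $\|D_bD_a^{-1}-I\|_F\le Ct$ there.

Let $D$ agree with $D_1$ on $A_1$ and with $D_2$ at $j$. Then $\|DD_a^{-1}-I\|_F\le Ct$ on each $A_a$. Lemma~\ref{lem:scale} and \eqref{eq:gauss} give $\delta(DQ)\le Ct$ on each $A_a$.

Let $A_0=A\setminus\{j,l\}$ and $\Sigma_*=\diag(\Sigma_{0,A_0},1,1)$. For any vector $u$, the standard deviation of $u'X_A$ is at least $(u_j^2+u_l^2)^{1/2}$. It differs from that of $u_{A_0}'X_{A_0}$ by at most $\sqrt{1+L^2}(|u_j|+|u_l|)$. Hence $c\Sigma_*\preceq\Sigma_{0,A}\preceq C\Sigma_*$. On $A$ and on each $A_a$, we may therefore standardize the differences of means and covariances by $\Sigma_*$, at the cost of a constant factor in $\delta$. After this change, $\delta^2$ is a sum of nonnegative terms indexed by the three blocks of $\Sigma_*$ and their pairs. Each term occurs for some $A_a$. So $\delta(DQ)\le Ct$ on $A$.
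\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Write $H_*=H(P_{\mu,\Sigma},P_{d,\Sigma_0})$. Since $h\le\sqrt2$, we may assume that $H_*$ is below a small constant. Deleting items preserves $L$-regularity and does not increase the Hellinger distance. Lemma~\ref{lem:near} thus gives, for every $A$,
\[
h(A)\le h_0\quad\Longrightarrow\quad h(A)\le C_1H_*.
\]
The thresholds and the tetrachoric correlation are continuous functions of a strictly positive $2\times2$ table. Under $N_0$ these tables range over a compact set that depends only on $L$. Matching variances therefore gives $h(A)\le h_0$ for $|A|\le2$ when $H_*$ is small.

Now let $|A|\ge3$, and suppose that $h(A')\le C_1H_*$ for all proper subsets $A'$. Lemma~\ref{lem:glue} gives $h(A)\le C_2C_1H_*\le h_0$, and the implication above improves this to $h(A)\le C_1H_*$. The constant does not grow, so induction reaches the set of all items.
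\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $k$ groups of $q$ items, with $\theta\in\R^k$. An item in group $b$ has linear predictor $\eta_b=2(\theta_b-\bar\theta)$, where $\bar\theta$ is the average coordinate. Then $B_0'\mathbf 1=0$. The competitor $N(t\mathbf 1,\Sigma_0)$ has score $g=\sum_j\varepsilon_j$, with variance $qk$.

As $t\downarrow0$, we have $h\ge ct\sqrt{qk}$. Indeed, if $\|D-I\|_F\ge t\sqrt{qk}$, this follows from the covariance term of $\delta$ and Lemma~\ref{lem:scale}. Otherwise it follows from the mean term. The Hellinger distance between the sign laws is asymptotic to $t\|\E(g\mid Y)\|_2/2$.

Let $\xi_j=\E(\varepsilon_j\mid\theta,Y)$. Given $\theta$, these variables are independent and centered. In group $b$ their variance is $\iota(\eta_b)$, where $\iota=\phi^2/\{\Phi(1-\Phi)\}\le1$. Put
\[
\pi_b=\iota(\eta_b)^{-1}\Big/\sum_{b'}\iota(\eta_{b'})^{-1},\qquad u(\theta)=(\mathbf 1-k\pi)/2.
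\]
The field $u$ is bounded and its derivatives grow at most linearly. Integration by parts gives $\E(\operatorname{div}u-\theta'u+u'B_0'\xi\mid Y)=0$. Subtract this from $\E(g\mid Y)=\E(\sum_j\xi_j\mid Y)$. Since $1-B_{0j}'u=k\pi_b$ in group $b$,
\[
\frac{\|\E(g\mid Y)\|_2}{\sqrt{qk}}\le\bigg\{\E\frac{k}{\sum_b\iota(\eta_b)^{-1}}\bigg\}^{1/2}+\frac{C_k}{\sqrt q}.
\]
Now $\E\,\iota(2\theta_1)^{-1}=\infty$, and $\bar\theta\to0$ as $k\to\infty$. Truncation and the law of large numbers show that $k^{-1}\sum_b\iota(\eta_b)^{-1}\to\infty$ in probability. By bounded convergence, the right side vanishes when $q\to\infty$ and then $k\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this appendix, constants depend only on $L$ and $\lambda_1$, and $n$ is large. Replacing $M_n$ by $\min(M_n,\ell_n)$, we may assume that $M_nm_n\le s\log J=o(J)$. Let $p_B$ be the probability function of $Y_i$, and put
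\[
F(B)=n-\sum_i\log p_B(Y_i),\qquad R(B)=e^{F(B_0)-F(B)}.
\]
Thus $R$ is the likelihood ratio. There are $2^{nJ}$ possible data sets, so the event $\Omega_0=\{F(B_0)\le3nJ\}$ has probability at least $1-2^{nJ}e^{-2nJ}$.

\begin{lemma}\label{lem:lip}
For matrices $B,E$ of finite $\ell_1$ norm,
\[
F(B+E)\le e^{2\|E\|_1}F(B),\qquad H^2(B,B+E)\le \mathrm{KL}(p_B,p_{B+E})\le\tfrac12\|E\|_F^2.
\]
\end{lemma}

\begin{proof}
By continuity we may assume finitely many columns. The second claim is data processing applied to $(\theta,X)$.

For the first, fix $y$ and let $f(t)=1-\log p_{B+tE}(y)$. Write $X=d+(B+tE)\theta+\varepsilon$ and $V=\varepsilon'E\theta/(2\|E\|_1)$. Then $|f'(t)|=2\|E\|_1|\E(V\mid Y=y)|$. By convexity, $\E e^{\pm V}\le\E e^{\varepsilon_1\theta_1/2}<e$. Jensen's inequality gives $\exp\{\pm\E(V\mid Y=y)\}\le e/p_{B+tE}(y)$. So $|f'|\le2\|E\|_1f$. Integrate over $t$ and sum over subjects.
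\end{proof}

\subsection{The Evidence and the Spike}

Let $B^\circ=(\gamma_{jk}B_{jk})$ be the slab part of $B$. Let $\Pi^\circ(\cdot\mid Y)$ be the posterior formed with the likelihood $R(B^\circ)$.

The $c_k$ form a Poisson process on $(0,1)$ with intensity $\alpha\,dc/c$. Hence the numbers of columns of $B^\circ$ with given nonempty supports $T\subseteq\{1,\dots,J\}$ are independent Poisson variables with means
\begin{equation}\label{eq:nu}
\nu(T)=\alpha\,\frac{(|T|-1)!\,(J-|T|)!}{J!}\ \ge\ J^{-1-|T|}.
\end{equation}
These means sum to at most $(1+\log J)/J$. So, up to column order, $B^\circ$ has the support of $B_0$ with probability at least $e^{-1}J^{-3s}$. Given this, by (B), all its entries are within $J^{-3}$ of the true ones with probability at least $e^{-Cs\log J}$. The $\ell_1$ error is then at most $1/(nJ)$. Lemma~\ref{lem:lip} shows that, on $\Omega_0$,
\begin{equation}\label{eq:evid}
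\int R(B^\circ)\,d\Pi\ge e^{-C_0s\log J}.
\end{equation}

Write $B_{jk}-B^\circ_{jk}=(1-\gamma_{jk})Z_{jk}$, where the $Z_{jk}\sim\mathrm{Lap}(\lambda_{0k})$ are independent of each other and of $(c,B^\circ)$. With $\lambda=nJ^2/s$,
\[
\E e^{\lambda\|Z\|_1/2}\le\prod_k\{1-1/(2k^3)\}^{-J}\le e^{2J}.
\]
So $\mathcal Z=\{\|Z\|_1\le6s/(nJ)\}$ has prior probability at least $1-e^{-J}$. On $\Omega_0$ and $\mathcal Z$,
\[
R(B)\le e^{Cs}R(B^\circ)+e^{-2nJ}.
\]
This follows from Lemma~\ref{lem:lip} if $F(B)\le5nJ$, and is immediate otherwise. The same bound holds with $B$ and $B^\circ$ exchanged.

Together with \eqref{eq:evid}, this gives $\int R(B)\,d\Pi\ge\frac12e^{-Cs}\int R(B^\circ)\,d\Pi$ on $\Omega_0$. Since $\E_{B_0}R(B)=1$ and $s\log J=o(J)$, it follows that $\E_{B_0}\Pi(\mathcal Z^c\mid Y)\to0$. It also follows that, for events $\mathcal E$ determined by $(c,B^\circ)$,
\begin{equation}\label{eq:transfer}
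\Pi(\mathcal E\mid Y)\le e^{C_*s}\,\Pi^\circ(\mathcal E\mid Y)+o_P(1).
\end{equation}

Call $\mathcal E$ \emph{negligible} if the right side of \eqref{eq:transfer} tends to zero in probability. By \eqref{eq:evid} and Fubini's theorem, it suffices to find a data event $\mathcal G$ with $P_{B_0}(\mathcal G)\to1$ and
\begin{equation}\label{eq:crit}
\int_{\mathcal E}P_{B^\circ}(\mathcal G)\,d\Pi\le e^{-(C_0+1)s\log J}.
\end{equation}
In particular, events whose prior mass is this small are negligible. Let $K$ be the number of nonzero columns of $B^\circ$. It is Poisson with mean at most $J^{-1/2}$, so $\{K>C_1s\}$ is negligible for large $C_1$.

\subsection{Large Loadings on Irrelevant Items}

Let $\cA$ be the set of nonzero rows of $B_0$, and let $\cN$ be its complement. Then $|\cA|\le s$. Choose $\tau>0$ so that a slab variable lies in $[-\tau,\tau]$ with probability $1/64$. Call an entry of $B^\circ$ \emph{large} if it lies outside this interval.

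\begin{lemma}\label{lem:test}
For large $C_2$ and $r=\lceil C_2s\rceil$, the event that at least $r$ rows in $\cN$ contain a large entry is negligible.
\end{lemma}

\begin{proof}
For $T\subseteq\cN$ with $|T|=r$, let $\bar Y_T$ be the $n\times r$ matrix with entries $Y_{ij}-\Phi(d_j)$. Under $B_0$ these entries are independent, centered and bounded. Hence $\|\bar Y_T\|\le C(\sqrt n+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. There are at most $J^r\le e^n$ sets $T$. So, for a universal $C'$, the event $\mathcal G=\{\max_T\|\bar Y_T\|^2\le C'n\}$ has probability tending to one.

Now let the data come from a matrix $B^\circ$ with $K\le C_1s$ and $\|B^\circ_j\|>\tau$ for all $j$ in such a set $T$. The matrix with entries $U_{ij}=\theta_i'B_j^\circ/\|B_j^\circ\|$, $j\in T$, has rank at most $K$, and each entry is standard normal. With $b=\|B_j^\circ\|$,
\[
\E\big[\{Y_{ij}-\Phi(d_j)\}U_{ij}\big]=\frac{b}{\sqrt{1+b^2}}\,\phi\Big(\frac{d_j}{\sqrt{1+b^2}}\Big)\ge\frac{\tau\phi(L)}{\sqrt{1+\tau^2}}=:\kappa.
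\]
For each subject, the average over $j\in T$ of these products is sub-Gaussian, and the average of $U_{ij}^2$ is sub-exponential. The constants are universal, by the triangle inequality for the corresponding norms. Subjects are independent. So, with probability at least $1-2e^{-cn}$,
\[
\langle\bar Y_T,U\rangle\ge\kappa nr/2\qquad\text{and}\qquad\|U\|_F^2\le2nr.
\]
Since $\langle\bar Y_T,U\rangle\le\|\bar Y_T\|\sqrt K\|U\|_F$, this implies $\|\bar Y_T\|^2\ge\kappa^2nr/(8K)>C'n$ for large $C_2$. Thus $P_{B^\circ}(\mathcal G)\le2e^{-cn}$, and \eqref{eq:crit} holds by (A).
\end{proof}

Let $u=\sum_kc_k$ and $u_n=C_3s\log J/J=o(1)$. Given $c$, the rows are independent. If $u>u_n$, each row contains a large entry with probability at least $1-e^{-u/2}\ge u_n/4$. Since $|\cN|\ge J/2$, the prior probability that $u>u_n$ and fewer than $r$ rows in $\cN$ contain a large entry is at most $2^re^{-Ju_n/16}$. By Lemma~\ref{lem:test}, $\{u>u_n\}$ is negligible for large $C_3$.

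Let $a_j=\sum_k\gamma_{jk}$, and define
\[
V=\sum_{j\in\cA}a_j+\sum_{j\in\cN}(a_j-1)_+.
\]
Put $t=e^{\ell_n}=J/(s\log J)$. For $u\le u_n$ we have $\E(t^{a_j}\mid c)\le e^{tu}\le e^{C_3}$. Also $t^{(a_j-1)_+}\le1+t^{a_j}/t$. Therefore
\[
\E(t^V\mid c)\le\exp(C_3s+e^{C_3}J/t)\le e^{Cs\log J}.
\]
Since $t^{m_n}=e^{s\log J}$, Markov's inequality shows that $\{V>C_4m_n\}$ is negligible for large $C_4$.

Let $m_\cA$ and $m_\cN$ count the slab entries in the rows $\cA$ and $\cN$. We have $m_\cA\le V$. Outside the event of Lemma~\ref{lem:test}, the rows $\cN$ contain at most $r+V$ large entries. Hence, for some $C_5$, the complement of
\[
\mathcal S=\{m_\cA\le C_5m_n,\ \text{and the rows $\cN$ contain at most $C_5m_n$ large entries}\}
\]
is negligible.

\subsection{Small Loadings on Irrelevant Items}

Here we avoid \eqref{eq:evid}, which would cost another logarithm. We compare each $B^\circ$ with the matrix obtained by setting its rows in $\cN$ to zero.

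Let $\mathcal F$ be the unordered collection of nonzero columns of the submatrix $B^\circ_\cA$. Given $\mathcal F$, these columns extend independently to $\cN$. Consider a column with $a\ge1$ entries in $\cA$. By \eqref{eq:nu}, the odds that it has $i$ entries in $\cN$, against none, are
\[
\binom{|\cN|}{i}\frac{(a+i-1)!\,(J-a-i)!}{(a-1)!\,(J-a)!}\le\binom{a+i-1}{i},
\]
because $|\cN|\le J-a$. Note that $\sum_i\binom{a+i-1}{i}2^{-i}=2^a$. The columns supported inside $\cN$ form an independent Poisson process, and $\sum_{T\subseteq\cN}\nu(T)2^{-|T|}\le\alpha\log2$. Multiplying these contributions gives
\[
\E(2^{-m_\cN}\mid\mathcal F)\le2^{m_\cA+1}\,\Pi(m_\cN=0\mid\mathcal F).
\]
Hence $\Pi(m_\cN=i\mid\mathcal F)\le2^{i+m_\cA+1}\,\Pi(m_\cN=0\mid\mathcal F)$.

Let $x\ge2C_5m_n$. If $m_\cN=i\ge x$, then $\mathcal S$ requires at least half of $i$ independent slab values to lie in $[-\tau,\tau]$. This has probability at most $2^i64^{-i/2}=4^{-i}$. Summing over $i$ gives
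\begin{equation}\label{eq:odds}
\Pi(\mathcal S,\ m_\cN\ge x\mid\mathcal F)\le2^{C_5m_n+2-x}\,\Pi(m_\cN=0\mid\mathcal F).
\end{equation}

Factor $R(B^\circ)=R_\cA R_{\cN\mid\cA}$. Here $R_\cA$ is the likelihood ratio of the responses $Y_\cA$, and it depends on the parameter only through $\mathcal F$. The conditional likelihood ratio $R_{\cN\mid\cA}$ has mean one under $B_0$ given $Y_\cA$. It is identically one when $m_\cN=0$. The denominator of the posterior is thus at least $\int_{\{m_\cN=0\}}R_\cA\,d\Pi$, which is a function of $Y_\cA$ alone. By \eqref{eq:odds},
\[
\E_{B_0}\{\Pi^\circ(\mathcal S,\ m_\cN\ge x\mid Y)\mid Y_\cA\}\le\frac{\int_{\mathcal S\cap\{m_\cN\ge x\}}R_\cA\,d\Pi}{\int_{\{m_\cN=0\}}R_\cA\,d\Pi}\le2^{C_5m_n+2-x}.
\]

Take $x=M_nm_n/C_6$, where the universal constant $C_6\ge2$ is fixed below. Recall that $s\le m_n$. For large $M_0$, the last bound times $e^{C_*s}$ is at most $2^{2-x/2}$, which tends to zero. So $\{|\Gamma|>2x\}$ is negligible. This proves the first assertion of the theorem.

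\subsection{Hellinger Tests}

The prior mean of $|\Gamma|$ is $J\alpha=1$. The event that some slab entry exceeds $J^2$ in absolute value therefore has prior mass at most $e^{-\lambda_1J^2}$, and is negligible.

Up to column order, the remaining matrices $B^\circ$ have at most $2x\le J$ nonzero entries, all in the first $J$ columns. Round these entries to multiples of $J^{-2}$. By Lemma~\ref{lem:lip}, this gives a Hellinger $1/J$-net with at most $(3J^6)^{2x}\le J^{14x}$ points.

For any laws $P_0,P_1$, there is a test of $P_0$ against the Hellinger ball of radius $H(P_0,P_1)/2$ around $P_1$ with both errors at most $\exp\{-cnH^2(P_0,P_1)\}$, where $c$ is universal \cite[Appendix D]{GV}. Apply this at each net point whose distance from $B_0$ is at least $\delta_n=\sqrt{M_n}\,\epsilon_n/4$. Since $n\delta_n^2=C_6x\log J/16$, the errors are at most $J^{-15x}$ for large $C_6$.

Let $\mathcal G$ be the event that no test rejects. Then $P_{B_0}(\mathcal G^c)\le J^{-x}$, and \eqref{eq:crit} shows that $\{H(B^\circ,B_0)>2\delta_n\}$ is negligible for large $M_0$. Finally, on $\mathcal Z$ we have $H(B,B^\circ)\le6s/(nJ)\le2\delta_n$. All bounds are uniform in $B_0$, and the theorem follows.\qed

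\section{Proof of Theorem~\ref{thm:load}}\label{app:load}

Part A follows from Theorem~\ref{thm:rate}, Theorem~\ref{thm:inverse} and \eqref{eq:gauss}. For Part B we need a deterministic lemma. Constants may now depend on $\gamma$.

\begin{lemma}\label{lem:AR}
Let $B_0$ satisfy (C) and have rows of norm at most $L$. Let $A$ have at most $k_0$ columns, and let $r=\rho(A,B_0)$ be sufficiently small. Then $A$ has $k_0$ columns, and $\|A-B_0O\|_F+\|OO'-I\|_F\le Cr$ for some $O$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:near}, some $D$ attains the infimum in $\rho$. Inverting and using $\Sigma_0\succeq I$ gives $\|(D\Sigma_AD)^{-1}-\Sigma_0^{-1}\|_F\le2r$. Write
\[
\Sigma_0^{-1}=I-K,\qquad (D\Sigma_AD)^{-1}=D^{-2}-\tilde K.
\]
Here $K=VV'$ with $V=B_0(I+B_0'B_0)^{-1/2}$, and $\tilde K=\tilde V\tilde V'$ with $\tilde V=D^{-1}A(I+A'A)^{-1/2}$.

Partition the items as in (C). The off-diagonal blocks of $K$ and $\tilde K$ differ by at most $2r$ in Frobenius norm. Since $V_g'V_g\succeq\gamma I$, each off-diagonal block of $K$ has $k_0$ singular values in $[\gamma,1]$. For $r\le\gamma/4$, the corresponding block of $\tilde K$ has $k_0$ singular values of at least $\gamma/2$. So $A$ has $k_0$ columns, and each $\tilde V_g$ has full column rank. With $+$ denoting the pseudo-inverse, it follows that
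\[
K_{11}=K_{12}K_{32}^+K_{31},\qquad \tilde K_{11}=\tilde K_{12}\tilde K_{32}^+\tilde K_{31},
\]
and likewise for the other diagonal blocks. Matrices of equal rank satisfy $\|X^+-Z^+\|_F\le3\|X^+\|\|Z^+\|\|X-Z\|_F$ \cite{Wed}. Hence $\|\tilde K-K\|_F\le Cr$, and so $\|D^{-2}-I\|_F\le Cr$.

Put $\Xi=AA'-B_0B_0'$. Lemma~\ref{lem:scale} with $d=0$, together with \eqref{eq:gauss}, now gives $\|\Sigma_0^{-1/2}\Xi\Sigma_0^{-1/2}\|_F\le Cr$. Let $O=B_0^+A$ and $P=I-B_0B_0^+$. Then
\[
OO'-I=B_0^+\Xi(B_0^+)',\qquad (A-B_0O)O'=P\,\Xi(B_0^+)'.
\]
We have $\|P\Sigma_0^{1/2}\|\le1$, and (C) gives $\|B_0^+\Sigma_0^{1/2}\|\le\gamma^{-1/2}$. Both displayed matrices therefore have Frobenius norm at most $Cr$. For small $r$, the first bound gives $\|O^{-1}\|\le2$, and the lemma follows.
\end{proof}

By \eqref{eq:gauss}, $\min\{1,\rho(B,A)\}$ is within universal constant factors of
\begin{equation}\label{eq:pseudo}
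\inf_DH\{N(0,D\Sigma_BD),N(0,\Sigma_A)\}.
\end{equation}
This is a pseudometric, because rescalings form a group of Hellinger isometries.

On the event in Part A, $\rho(B,B_0)<t$ for large $n$. Hence $\hat k(B)\le k_0$, and $\rho(\hat B,B_0)\le Ct$ by the triangle inequality for \eqref{eq:pseudo}. For small $t$, Lemma~\ref{lem:AR} forces $\hat k(B)=k_0$. Then $B_0$ is a candidate in the definition of $\hat B$, so $\rho(B,\hat B)\le Cr_n+1/n$. It follows that $\rho(\hat B,B_0)\le Cr_n$, and Lemma~\ref{lem:AR} gives \eqref{eq:loss}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Give each factor three anchor items of its own, each with loading $1/2$. Give each factor also $S-3$ slots, so that there are $m=k_0(S-3)\ge s/4$ slots in all. Assign to each slot its own set of $q=\lfloor(J-3k_0)/m\rfloor$ further items. For large $n$ we have $q\ge J/(2s)\to\infty$.

A word in $\{1,\dots,q\}^m$ selects one item for each slot. That item receives the loading $b=\{\log q/(16n)\}^{1/2}$ on the factor of the slot. All other loadings are zero. The columns have disjoint supports and squared norms $3/4+o(1)$. Placing the three anchors of each factor in different groups verifies (C) with $\gamma=1/8$. These matrices therefore lie in $\mathcal B(k_0,S)$.

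A Hamming ball of radius $m/2$ contains at most $2^mq^{m/2}$ words. A greedy choice thus gives at least $q^{m/4}$ words at mutual distance at least $m/2$. By Lemma~\ref{lem:lip}, the Kullback--Leibler divergence between any two of the corresponding $n$-sample laws is at most $nmb^2=(m/16)\log q$. By Fano's inequality, every decoder errs with probability at least $1/2$ for some word.

It remains to show that two of these matrices, $B$ and $A$, are separated. Suppose that $r=\rho(B,A)\le1/2$, and let $D$ attain the infimum. Since $\Sigma_A$ and $\Sigma_B$ lie between $I$ and $2I$, we have $D\succeq I/2$ and $\|D\Sigma_BD-\Sigma_A\|_F\le2r$. In each slot where the words differ, pair the item selected by $B$ with an anchor of its factor. The corresponding entry is at least $b/8$ in $D\Sigma_BD$ and is zero in $\Sigma_A$. Hence, in all cases,
\[
\min\{1,\rho(B,A)\}\ge cb\sqrt m\ge c'\sqrt{s\log(J/s)/n}.
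\]
By Theorem~\ref{thm:inverse} and \eqref{eq:gauss}, the same separation holds for $H(B,A)$. Decoding an estimator to the nearest of these matrices, in $H$ or in the pseudometric \eqref{eq:pseudo}, proves the claims for $H$ and $\rho$.

Finally, suppose that $\tilde B=B_0O+E$. Since $\|\Sigma_0^{-1/2}B_0\|\le1$,
\[
\rho(\tilde B,B_0)\le\|OO'-I\|_F+2\|O\|\|E\|_F+\|E\|_F^2.
\]
The loss in \eqref{eq:loss} is therefore at least a constant multiple of $\min\{1,\rho(\tilde B,B_0)\}$, which proves the last claim.\qed

\end{document}
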